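# A Near-Tight Feedback–Regret Tradeoff for Online Power Optimization over Bounded, Non-Reactive Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter splits its power over $S$ subcarriers to minimize its consumption plus a penalty for missing a target rate. The channel gains are bounded and do not react to its decisions, but are otherwise arbitrary. Only the receiver observes them, and it may return $b$ bits every $k$ slots. Outside the trivial case where silence is always optimal, we show that the minimax expected regret after $T$ slots, over all feedback codes, is of order**

$$\min\big\{PT,\ \min\{P\sqrt{kT},\,kS\}+kP^2/b\big\}.$$

**Here $P$ is the smallest of the normalized power budget, the target rate and $S$. The bounds match up to logarithmic factors and constants that depend on the normalized peak gain. Finite reports thus cost only an additive term that does not grow with the horizon. For fixed $P$, one bit per slot is as good as complete channel state feedback up to logarithms, for every horizon and any number of subcarriers. Both memory and randomization are needed: for fixed $P\ge1$, one-bit codes lacking either have regret of order at least $\min\{T,\sqrt{ST},S^2\}$ instead of $\min\{\sqrt T,S\}$.**

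***Index Terms*—Online power allocation, limited feedback, minimax regret, exponential learning**

## I. Introduction

A low-power wireless device must choose its transmit powers before it knows the channel, and what it learns afterwards arrives over a narrow feedback link. When the channel follows no statistical model, a natural performance measure is the regret: the excess loss over the best fixed allocation in hindsight.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] posed this problem for Internet of Things (IoT) networks and asked how regret depends on the amount of feedback. They obtained regret $\mathcal O(\sqrt T)$ when the receiver returns an $S$-dimensional gradient, and $\mathcal O(T^{3/4})$, with polynomial factors in $S$, when it returns the value of the loss. They interpreted the gap as a tradeoff between feedback and performance.

These guarantees concern two particular messages, each made of real numbers. A system designer has a budget of bits and can choose what they mean. The underlying question is therefore: *what is the least regret that any feedback code of a given rate can achieve?* We answer it up to logarithmic factors, for bounded gains that are fixed in advance and observed by the receiver after each slot.

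### A. Summary of contributions and paper outline

Theorem 1 in Section II gives the minimax regret as a function of the horizon, the number of subcarriers, the power budget, the target rate, and the size and period of the reports. The period enters multiplicatively. The size enters only through a start-up cost, which is already incurred on a static channel.

The difficulty is that describing one allocation takes about $S$ bits, and the desired allocation moves while they are sent. For linear losses, the receiver could name one randomly drawn subcarrier per slot. This fails here because the rate is concave and the penalty has a kink.

Our code has two components. Section III introduces a variant of exponential learning, run by the receiver, whose regret bound contains a negative term that controls its movement *on all time scales*. Section IV gives a code that supplies the transmitter with a nonnegative, unbiased estimate of the receiver's current iterate, without delay. The total variance of the estimates is controlled by the same movement, so the negative term pays for it. Section V shows that codes without memory or without randomization are polynomially worse. Proofs are in the Appendix.

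### B. Related works

Online power minimization with gradient feedback is studied in [1], [2]. With loss values as feedback, general bandit methods now give regret $\tilde{\mathcal O}(S^{3/2}\sqrt T)$ for bounded losses [3]. The classical theory of limited feedback [4], [5] assumes a fading distribution and describes the current channel to the transmitter.

For quantized gradients, tight bounds in stochastic optimization are given in [6], [7], and online bounds in [8]. At one bit per gradient they lose a factor of order $\sqrt S$. Yang, Li and Zhang [9] use an encoder with memory and obtain regret $\mathcal O(\sqrt{T/\delta})$, or $\mathcal O(\delta^{-1}\log T)$ under strong convexity. Here $\delta$ is the contraction parameter of the compressor, which is $\mathcal O(b/S)$ for $b$ bits. Their matching lower bounds use a compressor that drops messages at random, so they do not constrain a designed code. In these works the price of a narrow link is a factor polynomial in the dimension. We remove that factor for the losses of [1]. One-bit feedback is also known to be nearly lossless in some *stochastic* bandit problems [10], [11], where the target does not move.

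We borrow several tools. Negative one-step movement terms appear in optimistic mirror descent [12], and dyadic control of noise comes from private counting [13]. We also use Maurey's sampling method [14] and communication by rejection sampling [15]; see [16] for related sampling ideas in remote control. Doubling phases under strong convexity follow [17]. Proposition 2 adapts the bound on the value of side information in [18], and the memoryless lower bound follows the approach of [7], [19].

## II. Model and Problem Formulation

In slot $t=1,\dots,T$ the transmitter chooses $\mathbf p(t)$ in $\mathcal P=\{\mathbf p\in\mathbb R_+^S:\|\mathbf p\|_1\le P_{\max}\}$. It incurs the loss of [1]:

$$L_t(\mathbf p)=\sum_{s=1}^Sp_s+\lambda\,[R_{\min}-R_t(\mathbf p)]^+,\qquad R_t(\mathbf p)=\sum_{s=1}^S\log(1+w_s(t)p_s).\tag{1}$$

The effective gains $\mathbf w(t)\in[0,W]^S$ form an arbitrary sequence, fixed before transmission starts. The regret is

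$$Reg(T)=\sum_{t=1}^TL_t(\mathbf p(t))-\min_{\mathbf q\in\mathcal P}\sum_{t=1}^TL_t(\mathbf q).$$

In a *$(b,k)$-protocol*, where $b,k\ge1$ are integers, both ends know the system parameters and share a random seed. After each slot $t\in\{k,2k,\dots\}$, the receiver sends $b$ bits computed from the seed and $\mathbf w(1),\dots,\mathbf w(t)$. The transmitter acts on the seed and these reports alone. The value $b=\infty$ stands for unrestricted reports. Let $Reg^*(b,k)$ be the infimum over protocols of the supremum over gain sequences of $\mathbb E[Reg(T)]$.

Define

$$\gamma=\lambda W,\qquad P=\min\{P_{\max}/\lambda,\ R_{\min},\ S\},\qquad\Lambda=\log(8ST).$$

Roughly, $P$ is the number of subcarriers that the device would usefully load with power of order $\lambda$. If $\gamma\le1$, then $\mathbf p=0$ minimizes every $L_t$, so we assume $\gamma>1$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line.

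**Theorem 1.** *Let $\gamma>1$. For all $S,T,k\ge1$, all $1\le b\le\infty$ and all $P_{\max},R_{\min}>0$,*

$$c\,\Phi\le\frac{Reg^*(b,k)}{\lambda}\le C\Lambda^8\,\Phi,\qquad\Phi=\min\Big\{PT,\ \min\{P\sqrt{kT},\,kS\}+\frac{kP^2}{b}\Big\}.$$

From now on we measure powers and losses in units of $\lambda$, so that $\lambda=1$ and $W=\gamma$. Let $\mathcal L$ be the convex hull of the functions (1), viewed on $\mathbb R_+^S$. For a random vector $\mathbf Z$, put

$$\sigma^2(\mathbf Z)=\sup_{\|\mathbf h\|_\infty\le1}\operatorname{Var}\langle\mathbf h,\mathbf Z\rangle .$$

For $\mathbf Z\ge0$, let $\overline{\mathbf Z}=\mathbf Z/\max\{1,\|\mathbf Z\|_1/P\}$, which lies in $\mathcal P$. Scalar functions act on vectors coordinatewise.

**Lemma 1.** *Every $L\in\mathcal L$ has the following properties.*

*(a) It is convex and $\gamma$-Lipschitz for $\|\cdot\|_1$. Its minimum over $\mathcal P$ is attained in $\mathcal P_0=\{\mathbf p\in[0,1]^S:\|\mathbf p\|_1\le P\}$.*

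*(b) If $\mathbf Z\ge0$ has mean $\mathbf p$ and $\|\mathbf p\|_1\le P$, then $\mathbb EL(\overline{\mathbf Z})\le L(\mathbf p)+C\sigma(\mathbf Z)+C\sigma^2(\mathbf Z)$.*

*(c) With $\chi(x)=x+x^2/2$, the function $L\circ\chi$ is $\tfrac34$-strongly convex on $\mathbb R_+^S$ for $\|\cdot\|_2$.*

Part (c) holds even though $L$ is linear wherever the target rate is met.

## III. Unlimited Feedback

We first record the cost that no report size can remove.

**Proposition 1.** $Reg^*(\infty,k)\ge c\min\{PT,\ P\sqrt{kT},\ kS\}$.

We next describe the learning algorithm that the receiver runs on its own complete observations. Let $X$ be a compact convex set and $B$ a Bregman divergence with $B(\mathbf q,\mathbf x)\ge\frac\alpha2\|\mathbf q-\mathbf x\|_1^2$. For an integer $j\ge1$, let $2^{\ell(j)}$ be the largest power of two dividing $j$, and put $j^-=j-2^{\ell(j)}$.

> **MML algorithm: Multiscale Mirror Learning**
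>
> **Initialization:** a point $\mathbf x(0)$, not necessarily in $X$.
>
> **For** $j=1,2,\dots$, given the gradients $\mathbf g(0),\dots,\mathbf g(j-1)$:
> $$\mathbf x(j)=\arg\min_{\mathbf x\in X}\Big\{\sum_{i=j^-}^{j-1}\langle\mathbf g(i),\mathbf x\rangle+(\ell(j)+2)\,B(\mathbf x,\mathbf x(j^-))\Big\}.$$

With the entropy on the simplex, this is exponential learning in which longer dyadic blocks of past gradients receive slightly smaller step-sizes.

Let $D=\lceil\log_2 2T\rceil$. For a finite sequence $\mathbf u$ in a Euclidean space, define its quadratic variation

$$V(\mathbf u)=\max_{j_0<j_1<\cdots}\sum_i\|\mathbf u(j_i)-\mathbf u(j_{i-1})\|_2^2 .$$

**Lemma 2.** *Run MML for indices $0\le j<n\le T$ and let $Q=\sum_{j=1}^{n-1}B(\mathbf x(j),\mathbf x(j^-))$. For every $\mathbf q\in X$ and every map $\phi$ into a Euclidean space,*

$$\sum_{j<n}\langle\mathbf g(j),\mathbf x(j)-\mathbf q\rangle\le(D+1)B(\mathbf q,\mathbf x(0))+\frac1{2\alpha}\sum_{j<n}\|\mathbf g(j)\|_\infty^2-Q,\tag{2}$$

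$$V(\phi(\mathbf x))\le4D\sum_{j=1}^{n-1}\|\phi(\mathbf x(j))-\phi(\mathbf x(j^-))\|_2^2 .\tag{3}$$

The movement $Q$ may be large, but the regret bound then decreases by the same amount.

We use the divergence $KL(\mathbf q,\mathbf x)=\sum_s(q_s\log(q_s/x_s)-q_s+x_s)$, which satisfies

$$\|\sqrt{\mathbf q}-\sqrt{\mathbf x}\|_2^2\le KL(\mathbf q,\mathbf x)\le\sum_s(q_s-x_s)^2/x_s .\tag{4}$$

In both applications of MML, $B$ includes a multiple of $KL$, which keeps the iterates positive.

## IV. Finite-Rate Feedback

Finite reports carry a start-up cost.

**Proposition 2.** *If $P\ge1$, then $Reg^*(b,k)\ge c\min\{PT,\ kP^2/b\}$, even for static gains.*

To show that there is no other cost, we work in a *round model*. There are at most $T$ rounds, with losses from $\mathcal L$ fixed in advance. Before each round the receiver, knowing all earlier losses, sends $\mathcal O(m\Lambda^2)$ bits. The integer $m\in[1,S]$ is a parameter. Appendix F converts protocols for this model into $(b,k)$-protocols.

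Let $\Delta$ be the probability simplex on $\{0,1,\dots,S\}$. Coordinate $0$ represents unused power.

**Lemma 3 (tracking).** *Let $\mathbf y(0),\dots,\mathbf y(n-1)\in\Delta$ be a deterministic sequence, whose length $n\le T$ need not be known. Suppose that both ends know $\mathbf y(0)$, and that the receiver learns $\mathbf y(j)$ before sending message $j$. There are random vectors $\mathbf Y(j)\in\Delta$ with*

$$\mathbb E\,\mathbf Y(j)=\mathbf y(j),\qquad\sum_{j<n}\sigma^2(\mathbf Y(j))\le\frac Cm\Big(D\,V(\sqrt{\mathbf y})+\frac1S\Big),$$

*and a code with $\mathcal O(m\Lambda^2)$ bits per message such that, except with probability $\mathcal O(1/T)$, the transmitter outputs $\mathbf Y(j)$ upon receiving message $j$, for all $j$.*

All allocations that we transmit have total power at most $P$. The exceptional event therefore adds at most $CP$ to the expected regret, and we absorb this term in the bounds below.

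Tracking the entropic version of MML gives a bound in which $S$ appears only through logarithms.

**Proposition 3.** *In the round model, there is a protocol whose expected regret after any number $n\le T$ of rounds is at most $C(\Lambda^2P\sqrt n+\Lambda^5P^2/m)$.*

For long horizons we use Lemma 1(c). The receiver sends a coarse version of its iterate exactly, and applies Lemma 3 only to the small remainder. While coarse updates are queued, the protocol of Proposition 3 takes over.

**Proposition 4.** *In the round model, there is a protocol with expected regret at most $C(\Lambda^4S+\Lambda^6P^2/m)$.*

Propositions 1–4 yield Theorem 1 (Appendix F). Two special cases follow by substitution, with $\tilde\Theta$ hiding powers of $\Lambda$.

**Corollary 1.** *Fix $\gamma>1$ and let $k=1$.*

*(a) For fixed $P$, the minimax regret is $\tilde\Theta(\min\{\sqrt T,S\})$ for every $b$ from $1$ to $\infty$.*

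*(b) For $T\ge\max\{P,S^2/P^2\}$, it is $\tilde\Theta(S+P^2/b)$.*

Over long horizons, one bit per slot thus matches complete feedback exactly when $P$ is at most of order $\sqrt S$, up to logarithms. For fixed $S$, one bit per slot gives regret polylogarithmic in $T$, which is below the full-gradient guarantee of [1].

**Corollary 2.** *The upper bound of Theorem 1 holds without a shared seed, using a deterministic transmitter and $\mathcal O(\Lambda)$ random bits at the receiver. If feedback bits are flipped independently with a fixed probability below $1/2$, it holds with one more factor $\mathcal O(\Lambda)$.*

## V. Memoryless or Deterministic Feedback

Let $b=k=1$. Call a protocol *memoryless* if the bit sent after slot $t$ depends only on $\mathbf w(t)$, the earlier bits and the seed. This class contains every adaptive one-bit quantizer of the current channel, gradient or loss value. Call a protocol *deterministic* if it uses no randomness.

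**Theorem 2.** *Let $\gamma>1$, $S\ge2$ and $P\ge1$. Every $(1,1)$-protocol that is memoryless or deterministic has worst-case expected regret at least*

$$c\min\{PT,\ P\sqrt{ST},\ S^2\}.$$

This is the value of $\Phi$ at $b=\infty$ and $k=S$. Up to logarithms, one bit per slot from such a protocol is worth no more than a complete report every $S$ slots. With both memory and randomization, and for fixed $P$, it is worth a complete report in every slot.

## VI. Conclusions

For bounded, non-reactive gains, we have determined the tradeoff between feedback and regret in the problem of [1] up to logarithmic factors. For a device with a small power budget or target rate, the regret is governed by how often the receiver reports, and report size matters only through logarithms.

The result is information-theoretic. The logarithmic factors are large and the receiver's rejection sampling is costly, so practical codes remain to be designed. Our upper bounds do not cover interference that reacts to the device's past transmissions, and we have not determined the dependence on $\gamma$.

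## Appendix

### A. Properties of the loss: Lemma 1

(a) The partial derivatives of (1) lie in $[1-\gamma,1]$, and the $s$-th is positive when $p_s\ge1$. Also $L(\mathbf p)\ge\|\mathbf p\|_1$ and $L(0)=R_{\min}$. These facts and convexity are preserved by averaging. A minimizer therefore has $p_s\le1$ for all $s$ and $\|\mathbf p\|_1\le R_{\min}$.

For (b) and (c) it suffices to treat a single function (1), with rate $R$.

(b) Let $\boldsymbol\xi=\mathbf Z-\mathbf p$. Since $\nabla^2R\succeq-\gamma^2I$ on $\mathbb R_+^S$,

$$L(\mathbf Z)\le L(\mathbf p)+\langle\mathbf 1,\boldsymbol\xi\rangle+|\langle\nabla R(\mathbf p),\boldsymbol\xi\rangle|+\tfrac{\gamma^2}2\|\boldsymbol\xi\|_2^2 .$$

We have $\|\nabla R\|_\infty\le\gamma$, and averaging over sign vectors $\mathbf h$ gives $\mathbb E\|\boldsymbol\xi\|_2^2\le\sigma^2(\mathbf Z)$. Finally $\|\overline{\mathbf Z}-\mathbf Z\|_1\le|\langle\mathbf 1,\boldsymbol\xi\rangle|$. Take expectations and use (a).

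(c) $L$ is the maximum over $\pi\in\{0,1\}$ of $\pi R_{\min}+\sum_s(p_s-\pi\log(1+w_sp_s))$. Substitute $p_s=\chi(x)$ and put $\omega=w_s/(1+w_sp_s)$. The second derivative in $x$ of the $s$-th summand is

$$\pi\omega^2(1+x)^2+1-\pi\omega\ \ge\ 1+\pi(\omega^2-\omega)\ \ge\ \tfrac34 .$$

Taking a maximum preserves strong convexity. ∎

### B. Multiscale mirror learning: Lemma 2

Extend the run to $2^D$ indices with zero gradients. We claim that for every block $I=[u,u+2^\ell)$ with $2^\ell\mid u$, and every $\mathbf q\in X$,

$$\sum_{j\in I}\Big(\langle\mathbf g(j),\mathbf x(j)-\mathbf q\rangle-\frac{\|\mathbf g(j)\|_\infty^2}{2\alpha}\Big)+\sum_{j\in I\setminus\{u\}}B(\mathbf x(j),\mathbf x(j^-))\le(\ell+1)B(\mathbf q,\mathbf x(u)).\tag{5}$$

For $\ell=0$ this follows from Young's inequality. Now consider a block of length $2^{\ell+1}$ with midpoint $v=u+2^\ell$, so that $\ell(v)=\ell$ and $v^-=u$. Optimality of $\mathbf x(v)$ and the three-point identity [20] give

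$$\sum_{j=u}^{v-1}\langle\mathbf g(j),\mathbf x(v)-\mathbf q\rangle\le(\ell+2)\big[B(\mathbf q,\mathbf x(u))-B(\mathbf q,\mathbf x(v))-B(\mathbf x(v),\mathbf x(u))\big].$$

Add (5) for the first half with comparator $\mathbf x(v)$, and (5) for the second half with comparator $\mathbf q$. The right-hand sides sum to

$$(\ell+2)B(\mathbf q,\mathbf x(u))-B(\mathbf q,\mathbf x(v))-B(\mathbf x(v),\mathbf x(u)).$$

This proves (5) for the whole block. Taking $I=[0,2^D)$ and dropping the nonnegative terms with $j\ge n$ gives (2).

For (3), consider the tree in which $j^-$ is the parent of $j$. It has depth at most $D$, and the subtree rooted at $j\ge1$ is the interval $[j,j+2^{\ell(j)})$. Given $j_0<j_1<\cdots$, join consecutive indices by their tree paths, each of which has at most $2D$ edges. An increasing sequence enters and leaves an interval at most once, so each edge is used at most twice. Applying Cauchy–Schwarz along each path gives (3). ∎

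### C. The tracking code: Lemma 3

Put $U=8ST$.

*Step 1: one refinement.* Let $\mathbf y,\mathbf y'\in\Delta$ be known to the receiver, and let $\mathbf z\in\Delta$ be known to both ends. Set $r_s=\min\{1,y'_s/y_s\}$, with $r_s=1$ if $y_s=0$. Let $\nu$ be the distribution proportional to $[\mathbf y'-\mathbf y]^+$, chosen arbitrarily if $\mathbf y'=\mathbf y$.

Let $K$ be the Markov kernel that stays at $s$ with probability $r_s$ and otherwise draws from $\nu$. Then $\mathbf yK=\mathbf y'$. Define

$$\theta=\sum_sz_s(1-r_s),\qquad\delta^2(\mathbf z)=\sum_sz_s(1-r_s)^2\ \ge\ \theta^2 .$$

We construct a random $\mathbf R\in\Delta$, writing $\mathbf e_s$ for the vertices of $\Delta$. If $\delta>1/2$, let $\mathbf R=\mathbf e_J$ with $J\sim\mathbf zK$. Otherwise let $N=\lfloor(\delta^2+1/U)^{-1}\rfloor\in[2,U]$ and draw independently:

- $I_1,\dots,I_N$ from the distribution $\tilde z_s=z_sr_s/(1-\theta)$;
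- $J$ from $\nu$;
- an unbiased rounding $\hat\theta$ of $\theta$ to an adjacent multiple of $1/N$.

Then put

$$\mathbf R=(1-\hat\theta)\,\frac1N\sum_{i=1}^N\mathbf e_{I_i}+\hat\theta\,\mathbf e_J .$$

In both cases,

$$\mathbb E\,\mathbf R=\mathbf zK,\qquad\sigma^2(\mathbf R)\le C(\delta^2(\mathbf z)+1/U).\tag{6}$$

Indeed, in the first case $\sigma^2\le1<4\delta^2$. In the second, $\langle\mathbf h,\mathbf R\rangle=\bar h+\hat\theta(h_J-\bar h)$ with $\bar h=N^{-1}\sum_ih_{I_i}$, and its variance is at most $2/N+8(\theta^2+N^{-2})$.

The function $\delta^2$ is linear in $\mathbf z$, and

$$\delta^2(\mathbf y)=\sum_{s:\,y'_s<y_s}\frac{(y_s-y'_s)^2}{y_s}\le4\|\sqrt{\mathbf y}-\sqrt{\mathbf y'}\|_2^2 .\tag{7}$$

*Step 2: a refinement costs $\mathcal O(\Lambda)$ bits.* The case, $N$, $J$ and $\hat\theta$ are sent explicitly. To send $(I_1,\dots,I_N)$, let $f$ be the density of $\tilde{\mathbf z}^{\otimes N}$ with respect to $\mathbf z^{\otimes N}$. Since $\theta\le1/2$, under $\mathbf z^{\otimes N}$ we have

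$$\mathbb Ef^2=\Big(1+\frac{\delta^2-\theta^2}{(1-\theta)^2}\Big)^N\le(1+4\delta^2)^N\le e^4 .$$

Fresh shared randomness defines $U^4$ independent proposals with law $\mathbf z^{\otimes N}$. The receiver accepts each with probability $\min\{1,f/U^3\}$. It sends the index of the first accepted proposal, or the index $1$ if there is none.

An accepted proposal has density proportional to $\min\{f,U^3\}$, and $\mathbb E[f-U^3]^+\le e^4/(4U^3)$. In particular, each proposal is accepted with probability at least $1/(2U^3)$, so all are rejected with probability at most $e^{-U/2}$. The transmitted sample is thus within $\mathcal O(U^{-3})$ of the required law in total variation.

Step 3 uses $\mathcal O(mTD)$ refinements. Coupling them successively with exact ones fails with probability $\mathcal O(mTD/U^3)=\mathcal O(1/T)$. We analyze the exact ones.

*Step 3: the schedule.* For each level $0\le\ell<D$ and each multiple $u<n$ of $2^\ell$, we define an estimate $\mathbf Y_\ell(u)$ of $\mathbf y(u)$. Put $\mathbf Y_\ell(0)=\mathbf y(0)$ for all $\ell\le D$. For $u>0$, let $u'$ be the largest multiple of $2^{\ell+1}$ strictly below $u$, and call $\mathbf Y_{\ell+1}(u')$ the *parent* of $\mathbf Y_\ell(u)$. Let $\mathbf Y_\ell(u)$ be the average of $m2^\ell$ conditionally independent refinements with

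$$\mathbf z=\mathbf Y_{\ell+1}(u'),\qquad\mathbf y=\mathbf y(u'),\qquad\mathbf y'=\mathbf y(u).$$

The receiver generates these refinements on learning $\mathbf y(u)$. It sends $m$ of them in each of the messages $u,\dots,u+2^\ell-1$. Each message thus carries at most $mD$ refinements, or $\mathcal O(m\Lambda^2)$ bits.

The parent is complete by message $u'+2^{\ell+1}-1\le u+2^\ell-1$. By downward induction on $\ell$, the transmitter can therefore decode $\mathbf Y_\ell(u)$ at message $u+2^\ell-1$. In particular, $\mathbf Y(j):=\mathbf Y_0(j)$ is available at message $j$.

*Step 4: the variance.* By (6) and induction, $\mathbb E\,\mathbf Y_\ell(u)=\mathbf y(u)$. Since $\|K\mathbf h\|_\infty\le\|\mathbf h\|_\infty$, the law of total variance together with (6) and (7) gives

$$\sigma^2(\mathbf Y_\ell(u))\le\sigma^2(\mathbf Y_{\ell+1}(u'))+\frac C{m2^\ell}\Big(\|\sqrt{\mathbf y(u)}-\sqrt{\mathbf y(u')}\|_2^2+\frac1U\Big).$$

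Each estimate has at most two children, so $\mathbf Y_\ell(u)$ has at most $2^\ell$ descendants at level $0$. This cancels the factor $2^{-\ell}$ when we unroll the recursion and sum over $j$.

At a fixed level, the intervals $(u',u]$ split into two families of disjoint intervals, according to the parity of $u/2^\ell$. Their squared increments therefore sum to at most $2V(\sqrt{\mathbf y})$. There are at most $2n$ pairs $(\ell,u)$ with $u>0$, and $2n/U\le1/S$. The lemma follows. ∎

### D. Short horizons: Proposition 3

First suppose that an upper bound $n$ on the number of rounds is known. For $\mathbf y\in\Delta$, write $\mathbf y^\circ$ for its coordinates $1,\dots,S$.

The receiver runs MML on $\Delta$ from the uniform distribution, with $B=\alpha KL$. Pinsker's inequality gives the required lower bound on $B$. It takes $\mathbf g(j)$ to be a subgradient of $\mathbf y\mapsto L_j(P\mathbf y^\circ)$ at its own iterate $\mathbf y(j)$. The iterates are thus deterministic, and $\|\mathbf g(j)\|_\infty\le\gamma P$. The transmitter tracks them by Lemma 3 and plays $\mathbf Z(j)=P\,\mathbf Y(j)^\circ$.

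By (3) and (4), $V(\sqrt{\mathbf y})\le4DQ/\alpha$. Hence

$$\Sigma:=\sum_j\sigma^2(\mathbf Z(j))\le\frac{CP^2}m\Big(\frac{D^2Q}\alpha+1\Big).$$

By Lemma 1(a,b), (2) and Cauchy–Schwarz, the expected regret is at most

$$C\alpha\Lambda^2+\frac{CnP^2}\alpha-Q+C\sqrt{n\Sigma}+C\Sigma .$$

Take $\alpha=P\sqrt n+C_0D^2P^2/m$ with $C_0$ large. Then

$$C\Sigma\le\frac Q2+\frac{CP^2}m,\qquad C\sqrt{n\Sigma}\le\frac Q2+\frac{CnP^2D^2}\alpha+CP\sqrt n .$$

The terms in $Q$ cancel, leaving $C(\Lambda^2P\sqrt n+\Lambda^4P^2/m)$. Restarting with $n=1,2,4,\dots$ removes the need to know $n$ and multiplies the second term by $\mathcal O(\Lambda)$. ∎

### E. Long horizons: Proposition 4

Let $X=\{\mathbf x\ge0:\chi(\mathbf x)\in\mathcal P_0\}$, a compact convex subset of $[0,1]^S$. Let $F_t$ be the sum of $L\circ\chi$ over the first $t$ rounds.

The first $n_0=\lceil C_0D^3S/m\rceil$ rounds use Proposition 3, where $C_0$ is a large constant. By the arithmetic–geometric mean inequality, their expected regret is at most $C\mathcal E$, where

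$$\mathcal E=\Lambda^3S+\Lambda^5P^2/m .$$

The remaining rounds are divided into phases $(n,n^+]$, with $n=n_0,2n_0,4n_0,\dots$ and $n^+=2n$, except that the last phase may be shorter. We show that the expected loss in a phase is at most

$$\min_XF_{n^+}-\min_XF_n+C\mathcal E.\tag{8}$$

Summing over at most $D$ phases then proves the proposition.

*The receiver's iterates.* Let $\mathbf x^*$ minimize $F_n$ on $X$, and put $\rho^2=16(D+1)/n$. Since $m\le S$ and $C_0$ is large, $\rho\le1$. Obtain $\mathbf x(0)$ by rounding each coordinate of $\mathbf x^*$ up to a multiple of $\rho$ and adding $\rho$. Run MML on $X$ with

$$B(\mathbf q,\mathbf x)=\rho^{-2}\|\mathbf q-\mathbf x\|_2^2+\rho^{-1}KL(\mathbf q,\mathbf x),\qquad\alpha=2/(S\rho^2).$$

Each round of the phase will be either *active* or *waiting*. Index $0$ is not played, and $\mathbf g(0)=0$. For $j\ge1$, $\mathbf g(j)$ is a subgradient at $\mathbf x(j)$ of $L\circ\chi$, where $L$ is the loss of the $j$-th active round. Thus $\|\mathbf g(j)\|_\infty\le2\gamma$. Let $\mathbf u(j)=\chi(\mathbf x(j))$ be the desired allocation.

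*Coarse part and remainder.* For each $s$, keep a reference value $\bar u_s$, initially the multiple of $\rho$ nearest to $u_s(0)$. Whenever $|u_s(j)-\bar u_s|>\rho$, *reset* it to the multiple nearest to $u_s(j)$. After the resets at index $j$, put

$$a_s(j)=[\bar u_s-2\rho]^+,\qquad d_s(j)=u_s(j)-a_s(j).$$

Then $0\le d_s(j)\le3\rho$, and $d_s(j)\ge\rho$ whenever $a_s(j)>0$. With $M=6S\rho$, define $\mathbf y(j)\in\Delta$ by $\mathbf y(j)^\circ=\mathbf d(j)/M$.

*The messages.* Before active round $j$, the receiver must deliver the resets at index $j$. For $j=1$ it must also deliver the $S$ coordinates of $\mathbf x(0)$. Each such item takes $\mathcal O(\Lambda)$ bits. A message carries up to $m$ items and a flag stating whether any remain.

- If some remain, the next round is a waiting round. The waiting rounds of the phase are handled by a separate instance of Proposition 3, whose message is appended.
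- Otherwise, message $j$ of the tracking code for $\mathbf y$ is appended and the next round is active. The transmitter plays $\overline{\mathbf Z(j)}$, where $\mathbf Z(j)=\mathbf a(j)+M\,\mathbf Y(j)^\circ$ is nonnegative and has mean $\mathbf u(j)$.

If the phase ends while waiting for index $j$, we include $\mathbf x(j)$ in the run with $\mathbf g(j)=0$. The schedule and the iterates depend only on the losses, so Lemma 3 and Proposition 3 apply.

*Loss of the desired allocations.* Since $x_s(0)\ge\rho$, (4) gives

$$B(\mathbf q,\mathbf x(0))\le2\rho^{-2}\|\mathbf q-\mathbf x(0)\|_2^2\le4\rho^{-2}\|\mathbf q-\mathbf x^*\|_2^2+16S .$$

By (2), for any $\mathbf q\in X$, the regret of $\mathbf u$ against $\chi(\mathbf q)$ on the active rounds is at most

$$\tfrac n4\|\mathbf q-\mathbf x^*\|_2^2+CDS-Q .\tag{9}$$

*Variation.* All coordinates of the iterates lie in $[0,3]$. On this interval,

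$$|\chi(x)-\chi(x')|\le4|x-x'|,\qquad|\sqrt{\chi(x)}-\sqrt{\chi(x')}|\le4|\sqrt x-\sqrt{x'}| .$$

Hence (3) and (4) give

$$\sum_sV(u_s)\le CD\rho^2Q,\qquad V(\sqrt{\mathbf u})\le CD\rho Q .$$

At each reset, $u_s$ has moved by at least $\rho/2$ since the previous reset or index $0$. The total number of resets therefore satisfies $N_r\le CDQ$.

For $i<j$, the quantity $(\sqrt{d_s(j)}-\sqrt{d_s(i)})^2$ is at most:

- $3\rho$, if $s$ is reset in $(i,j]$;
- $(\sqrt{u_s(j)}-\sqrt{u_s(i)})^2$, if there is no reset and $a_s=0$;
- $(u_s(j)-u_s(i))^2/(4\rho)$, if there is no reset and $a_s>0$.

Consequently $V(\sqrt{\mathbf d})\le CD\rho Q$. Since $\|\mathbf d(j)\|_1\le M/2$, we have $y_0(j)\ge1/2$, and Cauchy–Schwarz gives

$$\big(\sqrt{y_0(j)}-\sqrt{y_0(i)}\big)^2\le\frac{\|\mathbf d(j)-\mathbf d(i)\|_1^2}{2M^2}\le\frac{\|\sqrt{\mathbf d(j)}-\sqrt{\mathbf d(i)}\|_2^2}M .$$

Thus $V(\sqrt{\mathbf y})\le2V(\sqrt{\mathbf d})/M$.

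*Cost of tracking.* Lemma 3 now yields

$$\Sigma:=\sum_j\sigma^2(\mathbf Z(j))\le\frac Cm\Big(D^2M\rho Q+\frac{M^2}S\Big)\le\frac{CD^3S}{mn}(Q+1).$$

Since $n\ge n_0$ and $C_0$ is large, Lemma 1(b) bounds the extra loss on the active rounds by

$$C\sqrt{n\Sigma}+C\Sigma\le Q/2+CD^3S .\tag{10}$$

*Cost of waiting.* There are at most $(S+N_r)/m$ waiting rounds. By Proposition 3, their expected regret is at most

$$C\Lambda^2P\sqrt{(S+DQ)/m}+C\Lambda^5P^2/m\le Q/2+C\mathcal E.\tag{11}$$

Adding (9)–(11), the terms in $Q$ cancel. For every $\mathbf q\in X$, the expected loss of the phase is at most

$$F_{n^+}(\mathbf q)-F_n(\mathbf q)+\tfrac n4\|\mathbf q-\mathbf x^*\|_2^2+C\mathcal E .$$

By Lemma 1(c), $F_n(\mathbf q)\ge F_n(\mathbf x^*)+\frac{3n}8\|\mathbf q-\mathbf x^*\|_2^2$. Choosing $\mathbf q$ to minimize $F_{n^+}$ proves (8). ∎

### F. From rounds to slots: Theorem 1 and Corollary 2

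*Upper bound.* Silence has regret at most $\gamma PT$. For the other terms, take $m=\min\{b,S\}$, and let $\kappa=\mathcal O(\Lambda^2)$ be an integer such that round-model messages have at most $m\kappa$ bits.

Group the slots into frames of length $\tau=k\kappa$. Hold the allocation fixed within each frame, and treat the frame's average loss, which lies in $\mathcal L$, as one round. Run one copy of the round protocol on the odd frames and another on the even frames. Each copy's message is sent during the other copy's frame. A copy's first message depends only on the seed and need not be sent. Stay silent after the last complete pair of frames.

Use the better of Propositions 3 and 4. The expected regret is at most

$$C\min\{\Lambda^2P\sqrt{\tau T},\ \Lambda^4\tau S\}+C\Lambda^6\tau P^2/m+\gamma P\min\{T,2\tau\}.$$

The last term is absorbed by the first because $P\le S$. If $k\ge T$, then $\Phi=PT$ and silence suffices. If $k<T$, then $kP^2/S\le kP\le\min\{P\sqrt{kT},kS\}$, so $m$ may be replaced by $b$. This gives $C\Lambda^8\Phi$.

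*Lower bound.* We have

$$\Phi\le\min\{PT,P\sqrt{kT},kS\}+\min\{PT,kP^2/b\}.$$

If $P\ge1$, apply Propositions 1 and 2. If $P<1$, the second term is at most $P\min\{T,k\}$, which is at most the first. ∎

*Corollary 2.* We use Newman's argument [21]. Let the receiver round the gains down to multiples of $1/T$. This changes the regret by at most $2P$ and leaves at most $(\gamma T+1)^{ST}$ gain sequences. The regret always lies in $[-2\gamma PT,2\gamma PT]$.

By Hoeffding's inequality and a union bound, some list of $\mathcal O(ST^3\Lambda)$ seeds has average regret within $P$ of the expected regret on every rounded sequence. The receiver picks a seed uniformly from this list and announces its index while the transmitter is silent. The announcement costs at most $C\Lambda P\min\{T,k\}\le C\Lambda\Phi$.

On a noisy link, use at most $S$ bits per report and repeat each report $\mathcal O(\Lambda)$ times. Majority decoding is then error-free except with probability $1/T$, and $k$ is multiplied by $\mathcal O(\Lambda)$. ∎

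### G. Lower bounds for all codes: Propositions 1 and 2

Define the *gain over silence* $G_t(\mathbf p)=R_{\min}-L_t(\mathbf p)$. Then

$$G_t(\mathbf p)\le\sum_s\big(\log(1+w_s(t)p_s)-p_s\big).\tag{12}$$

If $\gamma\|\mathbf p\|_1\le P$, then $\mathbf p$ is feasible and (12) is an equality. We draw the channels at random, so we may fix the protocol's seed. Let $\mu$ be the law on $\{0,\gamma\}$ with mean $1$.

*Proposition 1.* Let $k'=\min\{k,T\}$. Keep the gains constant on consecutive blocks of $k'$ slots, drawing them independently from $\mu$ across blocks and subcarriers. Then $\mathbf p(t)$ is independent of $\mathbf w(t)$, so $\mathbb EG_t(\mathbf p(t))\le0$.

The sum $A_s=\sum_t(w_s(t)-1)$ is centered, with $\mathbb EA_s^2\ge ck'T$ and $\mathbb EA_s^4\le C(\mathbb EA_s^2)^2$. By Hölder's inequality, $\mathbb E[A_s]^+\ge c\sqrt{k'T}$. For $\epsilon\le P/(\gamma S)$, the comparator $q_s=\epsilon\,\mathbb 1\{A_s>0\}$ has expected total gain at least

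$$S\epsilon\big(c\sqrt{k'T}-\gamma^2T\epsilon/2\big).$$

Take $\epsilon$ to be a small multiple of $\min\{\sqrt{k'/T},P/S\}$. The regret is then at least $c\min\{k'S,P\sqrt{k'T}\}$, which proves the claim because $P\le S$. ∎

*Proposition 2.* Draw a single $\mathbf w\sim\mu^{\otimes S}$ for all slots. By (12), every fixed $\mathbf p$ satisfies

$$\mathbb E\,e^{G(\mathbf p)}\le\prod_s(1+p_s)e^{-p_s}\le1 .$$

The allocation $\mathbf p(t)$ takes at most $2^{b(t-1)/k}$ values. Summing over these values and applying Jensen's inequality gives $\mathbb EG(\mathbf p(t))\le b(t-1)/k$.

Now put power $(\gamma-1)/\gamma^2$ on each subcarrier $s\le\lfloor P\rfloor$ with $w_s=\gamma$. Each contributes at least $(\gamma-1)^2/(2\gamma^2)$, so $\mathbb E\max_{\mathcal P}G\ge c_1P$ for some $c_1=c_1(\gamma)>0$. Every slot has nonnegative regret, and slots with $t-1\le c_1kP/(2b)$ have expected regret at least $c_1P/2$. ∎

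### H. Lower bounds for restricted codes: Theorem 2

*Memoryless protocols.* Fix the seed. For a small constant $c_0=c_0(\gamma)$, put

$$\eta=c_0\min\{1,\sqrt{S/T}\},\qquad J=\lfloor\min\{S/2,P/\eta\}\rfloor\ge1 .$$

Let a random set $A$ contain each subcarrier independently with probability $J/S\le1/2$. Given $A$, draw all gains independently from $\{0,\gamma\}$, with mean $1+\eta$ on $A$ and $1-\eta$ elsewhere. Let $A^s$ denote $A$ with the membership of $s$ flipped.

For one slot, write $1+\xi_s$ for the likelihood ratio of $A^s$ to $A$. Under $A$, the $\xi_s$ are independent and centered, with $|\xi_s|\le C\eta\le1/2$. Given the earlier bits, the next bit is a fixed function of $\mathbf w(t)$. Let $\pi$ and $\pi_s$ be its means under $A$ and $A^s$. Bessel's inequality gives

$$\sum_s(\pi_s-\pi)^2\le C\eta^2\pi(1-\pi).$$

Moreover $\pi_s(1-\pi_s)\ge\pi(1-\pi)/4$, and the relative entropy of Bernoulli$(\pi)$ with respect to Bernoulli$(\pi_s)$ is at most $(\pi-\pi_s)^2/(\pi_s(1-\pi_s))$. By the chain rule, the laws $\mathbb P_A$ of the bit sequence satisfy

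$$\sum_sKL(\mathbb P_A,\mathbb P_{A^s})\le CT\eta^2 .$$

Let $\upsilon_s$ be the total variation distance between the laws of the bits given $s\in A$ and given $s\notin A$. Convexity, Pinsker's inequality and Cauchy–Schwarz give $\sum_s\upsilon_s\le C\eta\sqrt{ST}\le Cc_0S$.

With $l=\gamma^{-1}\log(1+\gamma p)$, the mean of a summand in (12) is $\psi_\pm(p)=(1\pm\eta)l-p$. Since $p\ge l+l^2/2$, we have $\psi_+\le\eta^2/2$ and $\psi_-\le-[\psi_+]^+$. Subcarrier $s$ therefore contributes at most $(J/S)\upsilon_s\eta^2/2$ in expectation. The protocol's expected gain per slot is thus at most $Cc_0J\eta^2$.

The comparator puts power $\eta/(2\gamma)$ on $\min\{|A|,J\}$ members of $A$. Each contributes at least $\eta^2/(4\gamma)$ in expectation, and $\mathbb E\min\{|A|,J\}\ge J-\sqrt J/2\ge J/2$. For small $c_0$, the expected regret is at least

$$cTJ\eta^2\ge c\min\{PT,P\sqrt{ST},S^2\}.$$

*Deterministic protocols.* Divide time into $n=\lceil T/\tau\rceil$ blocks of $\tau=\lceil S/32\rceil$ slots, the last possibly shorter. Put

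$$h=\lceil\sqrt{2n}\rceil,\qquad\eta=\min\{1,\gamma-1\},\qquad\epsilon=\min\{P/(4S),\ \eta/(64h)\}.$$

Let $X_s(0),\dots,X_s(n)$, for $s\le S$, be independent simple random walks started at $0$ and stopped at $\pm h$. Put $q_s(j)=\epsilon(1+X_s(j)/h)\in[0,2\epsilon]$. For $t$ in block $j$, set

$$w_s(t)=1-\eta\,\operatorname{sign}\big(p_s(t)-q_s(j)\big).$$

The protocol is deterministic, so this sequence can be computed in advance from the walks.

Use $\mathbf q(n)$ as the comparator. It is feasible, and its rate is at most $2\|\mathbf q(n)\|_1\le R_{\min}$, so (12) is an equality for it. As $\mathbf q(\cdot)$ is a martingale and $w_s(t)\le2$,

$$\mathbb E\big[L_t(\mathbf p(t))-L_t(\mathbf q(n))\big]\ge\mathbb E\langle\mathbf 1-\mathbf w(t),\mathbf p(t)-\mathbf q(n)\rangle-8S\epsilon^2=\eta\,\mathbb E\|\mathbf p(t)-\mathbf q(j)\|_1-8S\epsilon^2 .$$

Condition on the walks up to step $j-1$, and let $\xi_s=\pm1$ be their next steps. Then $\mathbf p(t)$ takes at most $2^{\tau-1}$ values. For a walk that has not stopped,

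$$|p_s(t)-q_s(j)|\ge\frac\epsilon h(1-\xi_sv_s),$$

where $v_s$ is $h(p_s(t)-q_s(j-1))/\epsilon$ clipped to $[-1,1]$. By the maximal inequality for sub-Gaussian variables, the sum of $\xi_sv_s$ over these walks has expectation at most $\sqrt{2S(\tau-1)\log2}\le S/4$. By Kolmogorov's inequality, at least $S/2$ walks have not stopped, in expectation. Hence $\mathbb E\|\mathbf p(t)-\mathbf q(j)\|_1\ge S\epsilon/(4h)$.

The expected regret is therefore at least $\eta TS\epsilon/(8h)$. Since $h\le C\max\{1,\sqrt{T/S}\}$, this is at least $c\min\{PT,P\sqrt{ST},S^2\}$. ∎
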